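# OPTIMAL BORROWING FOR POTENTIAL OUTCOME DISTRIBUTIONS UNDER ARBITRARY TREATMENT SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative methods for causal inference can estimate an individual's potential-outcome distribution by borrowing outcomes from similar units in the target arm. Existing guarantees bound the error of a particular borrowing rule, or give rates averaged over a population. They do not say how well any method could do for the individual and the donors at hand. We determine this limit in Wasserstein distance, up to logarithmic factors, for every query and every finite configuration of donors. Individual response functions may have an arbitrary distribution on any symmetric convex class between the affine and the Lipschitz functions. No overlap or outcome density is assumed, and the constants are polynomial in the covariate dimension. For scalar outcomes, the minimax error is the value of an explicit balancing problem. It is attained by signed donor weights that change with the outcome resolution, and these can improve polynomially on every neighborhood average. For outcomes with two or more coordinates, plain nearest-neighbor borrowing is optimal under every design, even when all individual responses are exactly affine.

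## 1 INTRODUCTION

A treatment decision may turn on the chance of a bad outcome as much as on the expected outcome. The relevant object is the conditional law $P_a(\cdot\mid x)=\mathcal L(Y(a)\mid X=x)$. It must be learned from the *donors*, the units that received treatment $a$. In observational data they may be sparse near $x$, lie on one side of it, or miss its neighborhood entirely.

Neighborhood-guided flow matching (NGFM; Anonymous, 2027) trains a generator on a weighted donor law $\sum_jq_j\delta_{Y_j}$ and discounts that law by a distance-based reliability score. Given the donor positions, its Theorem 1 bounds the expected $W_1$ error of the donor law by a multiple of

$$\sum_jq_jd_j+\|q\|_2,\tag{1}$$

where $d_j$ is the distance from donor $j$ to the query. That paper asks how neighbors should be used and when they deserve trust. An upper bound for one rule leaves both questions open. A generator that exploits the structure of the response might do far better, just as linear regression predicts a mean far from the data.

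For conditional means, there is a complete answer. For any convex class of regression functions and any design, a convex program gives nearly minimax weights together with their error (Donoho, 1994; Armstrong & Kolesár, 2021). Two obstacles stand in the way of a distributional counterpart. Wasserstein error is a supremum over infinitely many functionals. Also, structural assumptions restrict individual responses, and these enter the outcome law nonlinearly.

We therefore ask: *given the donors that are actually available, how accurately can any method recover the outcome law at a query, and which weights achieve this?*

Suppose each unit has its own unobserved response function, drawn from an unknown distribution on a class $\mathcal F$. For scalar outcomes, we show that the minimax error is, up to logarithms and a geometric constant of $\mathcal F$,

$$\Omega=\sup_{\lambda\ge1}\frac1\lambda\min_{q\in\mathbb R^n}\Big\{\sup_{f\in\mathcal F}\Big|e^{i\lambda f(x)}-\sum_jq_je^{i\lambda f(X_j)}\Big|+\sqrt\lambda\,\|q\|_2\Big\}.\tag{2}$$

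To recover detail of width $1/\lambda$, the donors must balance the phase $e^{i\lambda f}$ of every admissible response. Sampling noise costs $\sqrt\lambda\|q\|_2$ because about $\lambda$ such details are estimated at once.

We make three contributions. First, we prove this characterization. The upper bound gives a confidence radius that is known before outcomes are seen, and the lower bound applies to all estimators. Second, we show that for vector outcomes the minimax error depends only on the ordered donor distances. Third, we evaluate (2) in two models. For affine responses it reduces to Gaussian-process posterior variances. For sufficiently smooth responses in $p\ge2$ regularly distributed covariates it gives $n^{-1/(p+1)}$, whereas (1) cannot go below $n^{-1/(p+2)}$.

## 2 RELATED WORK

**Conditional laws in Wasserstein distance.** Dombry et al. (2023) and Bénézet et al. (2024) analyze local empirical laws. Park et al. (2026) obtain minimax rates uniformly over covariate distributions, and Tamano & Imaizumi (2026) treat causal targets under overlap. These results use covariate regularity of order at most one. Tang & Yang (2025) allow higher smoothness when the conditional laws have smooth densities, possibly on manifolds. The minimax bounds in this literature concern integrated error. Ours hold separately for each query and each realized design.

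**Finite-sample optimal weights.** Donoho (1994) and Juditsky & Nemirovski (2009) prove that affine estimators of a single linear functional are nearly optimal over convex models. Kallus (2020) and Armstrong & Kolesár (2021) develop the corresponding weights for treatment effects. We use the same convex duality. It supplies one hard pair of models, whereas our lower bound needs many simultaneous perturbations at different outcome locations. Building these from one dual solution is the main step of our proof. Zhang et al. (2020) propose counterfactual posterior variance as a measure of support, and Corollary 1 gives a minimax justification for a multiresolution form of that idea.

**Random coefficients and multiscale estimation.** The link between random-coefficient regression and tomography is classical (Beran et al., 1996; Hoderlein et al., 2010). Gaillac & Gautier (2022) study the ill-posedness caused by regressors with limited variation. These papers estimate the coefficient density. We apply filtered back-projection (Natterer, 1986) along rays of a general function class. Frequency-dependent observation weights appear in heteroscedastic deconvolution (Delaigle & Meister, 2008). Estimating a law one resolution at a time is also established, including in Tang & Yang (2025).

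## 3 BORROWING ACROSS OUTCOME RESOLUTIONS

### 3.1 Causal target and response classes

Fix an arm $a$ and a query $x$, and assume consistency and conditional exchangeability. We condition on all covariates and treatments. The donors have arbitrary covariates $X_1,\dots,X_n$ and independent outcomes $Y_j\sim P_a(\cdot\mid X_j)$. The target is $P=P_a(\cdot\mid x)$.

We assume $P_a(\cdot\mid x')=\mathcal L(f(x'))$ for a random function $f\in\mathcal F$ with $|f(x)|\le1$. The distribution of $f$ is unrestricted, so responses may cross and outcome laws may have atoms or many modes. The class $\mathcal F$ is convex, symmetric, and closed under adding constants. It matters only through the set of contrasts

$$V=\{(f(X_j)-f(x))_{j\le n}:f\in\mathcal F\}\subset\mathbb R^n,$$

which we assume is compact. The statistical experiment is thus

$$Y_j=Z^{(j)}+v^{(j)}_j,\qquad (Z^{(j)},v^{(j)})\overset{\rm iid}{\sim}\pi,\qquad P=\mathcal L(Z),$$

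where $\pi$ is any law on $[-1,1]\times V$. For outcomes in $\mathbb R^m$, each coordinate has its own contrast vector, and $\pi$ is any law on $[-1,1]^m\times V^m$. Define

$$R_m=\inf_{\widehat P}\sup_\pi\mathbb E\,W_1(\widehat P,P).$$

The infimum includes randomized estimators. The other arm's law is unrelated to $\pi$, so its outcomes amount to external randomization.

### 3.2 Donor distance and phase balance

**The distance induced by the class.** Put $d_j=\max_{v\in V}|v_j|$, and write $d_{(1)}\le\dots\le d_{(n)}$ for the ordered values.

**Assumption 1 (Spread).** *For some $\kappa\ge1$, there is a random $v\in V$ such that $\Pr(|v_j|\ge d_j/\kappa)\ge1/8$ for every $j$.*

In the following two cases, $\kappa$ does not depend on the design.

- For the $L$-Lipschitz functions on any metric space, $\kappa=1$. Take $f=L\operatorname{dist}(\cdot,x)$.
- Let $\Phi$ be a fixed representation in $\mathbb R^p$. Suppose $\mathcal F$ contains every $b\cdot\Phi$ with $\|b\|_2\le1$ and consists of $L$-Lipschitz functions of $\Phi$, where $L\ge1$. Then $\kappa=2L\sqrt p$ works. Take $b$ uniform on $\{\pm p^{-1/2}\}^p$. The Paley–Zygmund inequality gives $\Pr(|b\cdot u|\ge\|u\|_2/(2\sqrt p))\ge3/16$ for every $u$.

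The second case includes affine responses, Hölder classes of every order at least one, and their additive and polynomial subclasses.

**How much the donors can resolve.** For $\lambda\ge1$, let

$$b_\lambda(q)=\sup_{v\in V}\Big|1-\sum_jq_je^{i\lambda v_j}\Big|,\qquad\omega(\lambda)=\min_{q\in\mathbb R^n}\{b_\lambda(q)+\sqrt\lambda\|q\|_2\}.\tag{3}$$

This is a convex problem in $q$, and $\Omega=\sup_{\lambda\ge1}\omega(\lambda)/\lambda$. Taking $q=0$ gives $\omega\le1$. Taking $v=0$ gives $b_\lambda(q)\ge1-\sqrt n\|q\|_2$. Hence $\omega\ge n^{-1/2}$ and $\Omega\ge n^{-1/2}$.

### 3.3 The full estimator

Set $k=\lceil C_0\log(2n)\rceil$ and $T=\lceil C_1\kappa k\rceil$, with absolute constants fixed in Appendix A. Thus

$$T\asymp\kappa\log(2n).$$

Let $v^1,\dots,v^k$ be independent copies of the vector in Assumption 1. Let $U_1,\dots,U_k$ be independent of these and of each other, and uniform on $[-1,1]$. Define

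$$G^\lambda=\frac\lambda k\sum_{r=1}^kU_rv^r\in\lambda V,\qquad J_\lambda=\{j:\lambda d_j\le T\}.$$

**Weights at each resolution.** Let $\Lambda$ be the least power of two that is at least $n$. For $\lambda=1,2,4,\dots,\Lambda$, take a minimizer $q$ for $\omega(3\lambda)$ and set

$$q_j^\lambda=q_j\,\mathbb E[e^{iG_j^\lambda}]\,\mathbf 1\{j\in J_\lambda\},\qquad Q_\lambda=\sum_jq_j^\lambda\delta_{Y_j}.$$

These weights are real and do not depend on outcomes.

**Combining resolutions.** Fix an even real Schwartz function $\psi$ whose Fourier transform equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\psi_\lambda(y)=\lambda\psi(\lambda y)$, $\Psi_1=\psi_1$, and $\Psi_\lambda=\psi_\lambda-\psi_{\lambda/2}$ for $\lambda\ge2$. Form the signed measure

$$\widetilde P=\sum_\lambda\Psi_\lambda*Q_\lambda.\tag{4}$$

Let $\|\mu\|_*=\sup\{|\int h\,d\mu|:\|h\|_\infty\le1,\ \operatorname{Lip}(h)\le1\}$. This norm equals $W_1$ on differences of probability laws on $[-1,1]$. Our estimator $\widehat P$ is the element closest to $\widetilde P$ in a finite $1/n$-net of those laws. It is a probability law, so it can supply endpoints for flow matching.

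## 4 HOW ACCURATELY CAN ANY METHOD RECOVER THE LAW AT A QUERY?

We first identify the scalar minimax error, then treat vector outcomes, and finally compare with neighborhood averages. In this section $c,C>0$ are absolute constants. Proofs are in Appendices A and B.

**Phase balance determines the scalar error.**

**Theorem 1 (Minimax error for every design).** *Let $m=1$ and let Assumption 1 hold.*

*(a) For every $\pi$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the estimator of Section 3.3 satisfies*

$$W_1(\widehat P,P)\le C\,\Omega\big(\sqrt T\log(2n)+\sqrt{\log(1/\delta)}\big).$$

*(b) For every estimator, there is a $\pi$ under which its $W_1$ error is at least $c\,\Omega/T^2$ with probability at least $1/7$.*

*In particular,*

$$c\,T^{-2}\,\Omega\ \le\ R_1\ \le\ C\,T^{1/2}\log(2n)\,\Omega.\tag{5}$$

Thus $\Omega$ is a reliability score with a guarantee in both directions. When it is small, (4) recovers the law. When it is large, no choice of network, learned metric, or alignment penalty is uniformly accurate over the model.

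The lower bound starts from the dual of (3), which gives a mixture of phases that is large at the query and small at the donors. Back-projection turns this mixture into a perturbation of $\pi$ confined to a short interval of outcomes. We then repeat the perturbation across the outcome range with independent signs.

**For vector outcomes, only donor distances matter.** Define

$$\rho_m=1\wedge\min_{1\le K\le n}\max\{d_{(K)},K^{-1/m}\}.$$

**Theorem 2 (Optimality of nearest neighbors).** *Under Assumption 1, for every $m\ge2$,*

$$c\,T^{-1}\rho_m\ \le\ R_m\ \le\ C_m\,\rho_m\,\{\log(2n)\}^{\mathbf 1\{m=2\}},$$

*where $C_m$ depends only on $m$. When $\rho_m<1$, the upper bound is attained by the empirical law of the $K$ nearest donors, for the minimizing $K$. For scalar outcomes, $R_1\ge c\,T^{-3/2}\rho_1$.*

The upper bound is standard. The new statement is that it cannot be improved by structural knowledge. The affine class and the full Lipschitz class induce the same distances $d_j$, so their minimax errors agree up to the displayed factors.

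In every outcome dimension, the error is at least $1\wedge d_{(1)}$ up to such factors. Affine responses allow least squares to carry a mean across a gap in treatment support. For the distribution, they can reduce the error below the width of the gap only by a power of $T$.

**One set of probability weights cannot exploit structure.**

**Proposition 1 (Error of a neighborhood average).** *Let $m=1$ and let Assumption 1 hold. For any probability vector $q$ chosen without the donor outcomes,*

$$\sup_\pi\mathbb E\,W_1\Big(\sum_jq_j\delta_{Y_j},P\Big)\ge\max\Big\{\frac1{8\kappa}\sum_jq_jd_j,\ \frac{\|q\|_2}{\sqrt3}\Big\}.$$

So (1) describes the donor law accurately even for affine responses. Any gap between (1) and $\Omega$ is a loss incurred by the borrowing rule.

## 5 EXAMPLES

### 5.1 A closed-form score for affine responses

Let $\mathcal F=\{z+b\cdot\Phi:z\in\mathbb R,\ \|b\|_2\le1\}$, with $\Phi$ valued in $\mathbb R^p$. Put $u_j=\Phi(X_j)-\Phi(x)$ and

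$$\mathbf K_{jl}=e^{-\lambda^2\|u_j-u_l\|^2/2},\qquad\mathbf k_j=e^{-\lambda^2\|u_j\|^2/2},\qquad\sigma^2(\lambda)=1-\mathbf k^\top(\mathbf K+\lambda I)^{-1}\mathbf k.$$

This is the posterior variance at the query for a Gaussian process with bandwidth $1/\lambda$ and noise variance $\lambda$.

**Corollary 1 (Posterior variance as reliability).** *Let $S=\sup_{\lambda\ge1}\sigma(\lambda)/\lambda$. For every design,*

$$\Omega/2\le S\le C\sqrt{p+\log(2n)}\,\Omega.$$

*Hence $R_1$ equals $S$ up to factors polynomial in $p$ and $\log(2n)$. If the explicit weights $q_j=\mathbf k_j[(\mathbf K+\lambda I)^{-1}\mathbf k]_j$ replace the minimizers of (3), then Theorem 1(a) holds with $S$ in place of $\Omega$.*

### 5.2 How much does smoothness help under weak overlap?

Draw the donors independently from a density comparable to $\|x'-x\|^\gamma$ on the unit ball around $x\in\mathbb R^p$. The case $\gamma=0$ is regular support. The case $\gamma>0$ describes a propensity that vanishes at the query. Put $D=p+\gamma$.

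For $\beta\ge1$, let $\ell=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ contain the functions whose partial derivatives of orders $1,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one.

**Corollary 2 (Rates at a query).** *For $\mathcal F_\beta$, with probability tending to one over the design, the following rates hold up to logarithmic factors and constants independent of $n$.*

| Outcome and method | Worst-case expected $W_1$ error |
|---|---|
| Scalar, best outcome-independent probability weights | $n^{-1/(D+2)}$ |
| Scalar, minimax | $\max\{n^{-\beta/(2\beta+D)},\ n^{-1/(D+1)}\}$ |
| Dimension $m\ge2$, minimax | $n^{-1/(D+m)}$ |

For every $\beta>1$, the estimator (4) improves polynomially on all neighborhood averages. The scalar law is recoverable at the usual rate for a mean, $n^{-\beta/(2\beta+D)}$, exactly when $\beta(D-1)\le D$. Beyond that threshold, further smoothness leaves the exponent unchanged.

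## 6 CONCLUSION

The information that donors carry about an outcome law at a query can be read from their covariates. For scalar outcomes it is measured by phase balance across resolutions, which also gives nearly optimal weights and a confidence radius. For vector outcomes it is measured by donor distances alone, and nearest-neighbor borrowing is nearly optimal throughout the range from affine to Lipschitz responses.

## A DETAILED ANALYSIS OF THE ESTIMATOR

We write $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$ and call the support of $\hat g$ the spectrum of $g$. Put $\tau=1/(100n^2)$. Since $V$ is convex and symmetric, $sV+tV\subset(|s|+|t|)V$ for all real $s,t$.

**Localization.** The first lemma provides a band-limited cutoff. It also shows that $G^\lambda$ removes oscillations at distant donors.

**Lemma 1.** *For suitable absolute constants $C_0,C_1$, the following hold.*

*(i) There is a probability density $\varphi\le1$ with spectrum in $[-1,1]$ and $\int_{|y|>T}(\varphi+|\varphi'|)\le\tau$. The function $\chi=\mathbf 1_{[-2T,2T]}*\varphi$ has spectrum in $[-1,1]$ and satisfies*

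$$0\le\chi\le1,\qquad\int\chi=4T,\qquad\chi\ge1-\tau\ \text{on }[-T,T],\qquad\int_{|s|>3T}\chi\le4T\tau.$$

*(ii) If $j\notin J_\lambda$, then $|\mathbb Ee^{iG_j^\lambda}|\le\tau$. Moreover, $\|w*\mathcal L(G_j^\lambda)\|_1\le\tau\|w\|_1$ for every $w\in L^1$ with spectrum in $\{2\le|\xi|\le4\}$.*

*Proof.* Fix a Schwartz function $\zeta$ with $\hat\zeta(\xi)=1/(i\xi)$ for $2\le|\xi|\le4$. Let $C_1=\max\{4,2\|\zeta\|_1\}$. Choose $C_0$ so that $32\cdot4^{-k}\le\tau$ and $(15/16)^k\le\tau$.

(i) Let $\varphi$ be proportional to $\operatorname{sinc}(y/(2k))^{2k}$, where $\operatorname{sinc}u=\sin u/u$. Its spectrum lies in $[-1,1]$. The normalizing integral is at least one, as integration over $[-1,1]$ shows. Hence $\varphi\le1$ and $\varphi+|\varphi'|\le2(2k/|y|)^{2k-1}$. Since $T\ge4k$, the tail integral is at most $32\cdot4^{-k}$. The properties of $\chi$ follow from its definition as a convolution.

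(ii) Given $v^r$, the $r$th summand of $G_j^\lambda$ is uniform on an interval $[-t,t]$. With probability at least $1/8$, we have $t\ge T/(\kappa k)\ge C_1$. On this event its characteristic function at $1$ has modulus at most $1/t\le1/2$.

The function $W=\zeta*w$ is an antiderivative of $w$. Convolving $w$ with the uniform law therefore gives $\{W(\cdot+t)-W(\cdot-t)\}/(2t)$. On the same event, this has $L^1$ norm at most $\|\zeta\|_1\|w\|_1/t\le\|w\|_1/2$.

After averaging over $v^r$, each summand contributes a factor of at most $15/16$ in both estimates. Convolution preserves the spectral condition, so the $k$ factors multiply. ∎

**Proof of Theorem 1(a).** Fix a dyadic $\lambda$, and let $q$ be the minimizer for $\omega(3\lambda)$. Then $\|q\|_2\le1$ and $\|q\|_1\le\sqrt n$. For $u\in2\lambda V$ we have $u+G^\lambda\in3\lambda V$. Average the balance condition over $G^\lambda$, and discard donors outside $J_\lambda$ by Lemma 1(ii). This gives

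$$b_{2\lambda}(q^\lambda)+\sqrt\lambda\|q^\lambda\|_2\le\omega(3\lambda)+\sqrt n\,\tau\le4\lambda\Omega.\tag{6}$$

Let $\|h\|_\infty\le1$ and $\operatorname{Lip}(h)\le1$, and put $H=\Psi_\lambda*h$. Then $H$ has spectrum in $[-\lambda,\lambda]$ and $\|H\|_\infty\le C/\lambda$.

*Bias.* For fixed $z$, define $g(s)=\chi(s)H(z+s/\lambda)$. It has spectrum in $[-2,2]$ and $\|g\|_2\le C\sqrt T/\lambda$. By Plancherel and Cauchy–Schwarz, $\|\hat g\|_1\le C\sqrt T/\lambda$. Fourier inversion and (6) give, for every $v\in V$,

$$\Big|g(0)-\sum_jq_j^\lambda g(\lambda v_j)\Big|\le\frac{\|\hat g\|_1}{2\pi}\,b_{2\lambda}(q^\lambda)\le C\sqrt T\,\Omega.$$

For $j\in J_\lambda$ we have $|\lambda v_j|\le T$. Removing $\chi$ therefore changes the left side by at most $C(1+\sqrt n)\tau\le C\Omega$. Averaging over $(z,v)\sim\pi$ yields

$$\Big|\int H\,d(\mathbb EQ_\lambda-P)\Big|\le C\sqrt T\,\Omega.\tag{7}$$

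*Sampling error.* Since $H=H*\psi_{2\lambda}$,

$$\Big|\int H\,d(Q_\lambda-\mathbb EQ_\lambda)\Big|\le\frac C\lambda N_\lambda,\qquad N_\lambda=\|\psi_{2\lambda}*(Q_\lambda-\mathbb EQ_\lambda)\|_1.$$

Donors in $J_\lambda$ satisfy $|Y_j|\le2T$. Apply Cauchy–Schwarz with weight $1+y^2/T^2$, and use independence:

$$(\mathbb EN_\lambda)^2\le CT\sum_j(q_j^\lambda)^2\,\mathbb E\int(1+y^2/T^2)\,\psi_{2\lambda}(y-Y_j)^2dy\le CT\lambda\|q^\lambda\|_2^2.$$

By (6), $\mathbb EN_\lambda/\lambda\le C\sqrt T\,\Omega$.

*Combining levels.* The filters sum to $\psi_\Lambda$, and $\|h-\psi_\Lambda*h\|_\infty\le C/n\le C\Omega$. There are at most $C\log(2n)$ levels, so

$$\|\widetilde P-P\|_*\le C\sqrt T\log(2n)\,\Omega+C\sum_\lambda N_\lambda/\lambda.$$

The last sum has mean at most $C\sqrt T\log(2n)\Omega$. Changing $Y_j$ changes it by at most $C\sum_\lambda|q_j^\lambda|/\lambda$. By (6), the vector of these bounds has Euclidean norm at most $C\Omega\sum_\lambda\lambda^{-1/2}\le C\Omega$. McDiarmid's inequality bounds the upper deviation by $C\Omega\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$. Finally, $W_1(\widehat P,P)\le2\|\widetilde P-P\|_*+1/n$. ∎

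Integrating the tail bound gives the upper bound in (5).

## B LOWER BOUNDS

Let $w(y)=\varphi(y)\cos3y$. Its spectrum lies in $\{2\le|\xi|\le4\}$. Also $\int w=0$, $\|w\|_1\le1$, and $\|w\|_2\le1$.

**From one perturbation to many.** The next lemma is an Assouad-type argument used for both theorems.

**Lemma 2.** *Let $m\ge1$, $\lambda\ge1$, and $M=\lceil\lambda/T\rceil$. Suppose a signed measure $\Delta$ on $\mathbb R\times\lambda V$ has these properties:*

1. *Its variation measure $|\Delta|$ has total mass at most one, and $|\Delta|\{|z|>4T\}\le\tau$.*
2. *Its images under $(z,u)\mapsto z$ and $(z,u)\mapsto z+u_j$ have densities $\eta_0w$ and $\eta_jw$, with $|\eta_j|\le1$.*
3. *$\sum_{j\in J_\lambda}\eta_j^2\le M^mT^{m-2}$.*

*Then for every estimator in outcome dimension $m$, there is a $\pi$ under which its error is at least $c|\eta_0|/(TM)$ with probability at least $1/7$.*

*Proof.* We construct the models on an enlarged outcome scale and rescale at the end.

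*The models.* Add an independent $G^\lambda$ to $u$. This gives a signed measure $\Delta'$ on $\mathbb R\times2\lambda V$ that still satisfies property 1. Its query image is unchanged. Its image at donor $j$ is $\eta_jw_j$, where $w_j=w*\mathcal L(G_j^\lambda)$.

Put $B=5TM$. Divide $[-B,B]$ into $M$ intervals of length $10T$, with centers $z_1,\dots,z_M$. A *block* is a pair $\iota=(r,l)$ with $r\le M$ and label $l\in\{1,\dots,TM\}^{m-1}$. For $m=1$, omit the label. There are $N=M^mT^{m-1}$ blocks.

Let $\Delta_\iota$ be the copy of $\Delta'$ with query outcome $(z+z_r,l)$, contrast $u$ in the first outcome coordinate, and zero contrast in the others. Let $\pi_0$ have zero contrasts and a query outcome uniform on $[-B,B]\times\{1,\dots,TM\}^{m-1}$. For $\varepsilon\in\{\pm1\}^N$, set

$$\pi_\varepsilon=\Big(1-\frac{\|\Delta'\|}2\Big)\pi_0+\frac1{2N}\sum_\iota\Big(|\Delta_\iota|+\frac{\varepsilon_\iota}{20}\Delta_\iota\Big),$$

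where $\|\Delta'\|$ is the total mass of $|\Delta'|$. Each $\Delta_\iota$ has signed mass zero, so $\pi_\varepsilon$ is a probability law.

*Neighboring models are hard to distinguish.* Flipping $\varepsilon_\iota$ changes the law of $Y_j$ by $\pm\eta_jw_j(\cdot-z_r)/(20N)$ on label $l$. On $[-B,B]$ and on every label, this law dominates $1/(20TN)$ times Lebesgue measure.

Let $H_j^2=\int(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance between the two laws of $Y_j$. Its integrand is at most $\min\{(p-p')^2/p,\ |p-p'|\}$.

For $j\in J_\lambda$, we have $|G_j^\lambda|\le T$, so $|w_j|$ has mass at most $\tau$ outside $[-2T,2T]$. Consequently,

$$H_j^2\le\frac{T\eta_j^2}{20N}+\tau.$$

For $j\notin J_\lambda$, Lemma 1(ii) gives $H_j^2\le\tau$. Property 3 now yields $\sum_jH_j^2\le1/20+n\tau\le1/16$. The two laws of the full sample are thus within $1/4$ in total variation.

*Admissibility.* Clip the first coordinate of $Z$ to $[-B,B]$. Under each $\pi_\varepsilon$, this changes a draw with probability at most $\tau$. Neighboring sample laws remain within $1/4+2n\tau\le1/2$. After division by $B\ge5\lambda$, query outcomes lie in $[-1,1]^m$ and contrasts lie in $V$.

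*Separation.* Before rescaling, define

$$h(y)=\tfrac14\cos(3y)\min\{1,(2-|y|/T)_+\}.$$

This function is 1-Lipschitz and supported in $[-2T,2T]$. Since $\int\varphi(y)\cos^2(3y)\,dy=1/2$, we have $\int hw\ge(1/2-\tau)/4\ge1/10$.

Put $h_\iota(y_1,y')=h(y_1-z_r)(1-2\|y'-l\|_2)_+$. At each point at most one of these functions is nonzero, and every sum $\sum_\iota\pm h_\iota$ is 2-Lipschitz. Writing $P_\varepsilon$ for the target, we obtain

$$W_1(\widehat P,P_\varepsilon)\ge\frac12\sum_\iota\Big|\int h_\iota\,d(\widehat P-P_\varepsilon)\Big|.\tag{8}$$

Clipping does not affect $\int h_\iota\,dP_\varepsilon$. Flipping $\varepsilon_\iota$ changes this integral by at least $|\eta_0|/(200N)$.

Call a block *missed* if its term in the sum in (8) is at least $|\eta_0|/(400N)$. Any output misses $\iota$ under at least one of two models that differ only in $\varepsilon_\iota$. The two probabilities of a miss therefore sum to at least $1/2$. For uniform $\varepsilon$, the expected fraction of missed blocks is at least $1/4$. Hence that fraction is at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\varepsilon$. On this event (8) is at least $c|\eta_0|$. Divide by $B$. ∎

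**Proof of Theorem 1(b).** Fix $\lambda\ge1$ and write $J=J_\lambda$.

*The dual solution.* Let $\mathcal C$ be the convex hull of the vectors

$$\big(\cos\alpha,\ (\cos(\alpha+u_j))_{j\in J}\big),\qquad\alpha\in[0,2\pi],\quad u\in\lambda V.$$

This set is compact. For $q$ supported on $J$, we have $b_\lambda(q)=\max_{y\in\mathcal C}(y_0-q\cdot y_J)$. Restricting the support of $q$ can only increase (3). The minimax theorem therefore gives

$$\omega(\lambda)\le\max_{y\in\mathcal C}\inf_{q\in\mathbb R^J}\{y_0-q\cdot y_J+\sqrt\lambda\|q\|_2\}=\max\{y_0:y\in\mathcal C,\ \|y_J\|_2\le\sqrt\lambda\}.$$

So there is a finitely supported random pair $(\alpha,u)$ with

$$\mathbb E\cos\alpha\ge\omega(\lambda),\qquad\sum_{j\in J}\{\mathbb E\cos(\alpha+u_j)\}^2\le\lambda.\tag{9}$$

*Back-projection.* Put

$$g_\alpha(s)=\chi(s)\cos(\alpha+s),\qquad w^\sharp(y)=3\varphi(y)\cos3y+\varphi'(y)\sin3y.$$

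The spectrum of $g_\alpha$ lies in $[-2,2]$. The Fourier transform of $w^\sharp$ is $|\xi|\hat w(\xi)$. To see this, note that $\varphi(y)e^{3iy}$ has positive spectrum, so the multiplier $|\xi|$ acts on it as $-i\,d/dy$, and take real parts. Bernstein's inequality for spectrum in $[-1,1]$ gives $\|\varphi'\|_1\le\|\varphi\|_1$. Thus $\|w^\sharp\|_1\le4$, and Lemma 1 gives $\int_{|y|>T}|w^\sharp|\le3\tau$.

For $z\in\mathbb R$ and $|\theta|\le1$, define

$$t_\alpha(z,\theta)=\frac1{2\pi}\int g_\alpha(s)\,w^\sharp(z+\theta s)\,ds.$$

Its Fourier transform in $z$ is $|\xi|\hat w(\xi)\hat g_\alpha(-\xi\theta)/(2\pi)$. Hence, for any real $s$, the image of $t_\alpha\,dz\,d\theta$ under $(z,\theta)\mapsto z+\theta s$ has Fourier transform

$$\hat w(\xi)\,\frac{|\xi|}{2\pi}\int_{-1}^1\hat g_\alpha(-\xi\theta)e^{-i\xi\theta s}d\theta=\hat w(\xi)\,g_\alpha(s).\tag{10}$$

The equality is Fourier inversion. It applies because $|\xi|\ge2$ wherever $\hat w\ne0$, so $-\xi\theta$ covers the spectrum of $g_\alpha$.

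By Fubini, $\|t_\alpha\|_1\le16T/\pi$. If $|z|>4T$, then $|s|>3T$ or $|z+\theta s|>T$. Therefore

$$\iint_{|z|>4T}|t_\alpha|\le\frac1\pi(4T\tau\cdot4+4T\cdot3\tau)\le9T\tau.$$

*The perturbation.* Map $(9T)^{-1}t_\alpha\,dz\,d\theta$ forward by $(z,\theta)\mapsto(z,\theta u)$, and average over $(\alpha,u)$. Call the result $\Delta$. It is supported on $\mathbb R\times\lambda V$ and satisfies property 1 of Lemma 2. By (10), it satisfies property 2 with

$$\eta_0=\frac{\mathbb Eg_\alpha(0)}{9T}\ge\frac{\omega(\lambda)}{18T},\qquad\eta_j=\frac{\mathbb Eg_\alpha(u_j)}{9T}.$$

For $j\in J$ we have $|u_j|\le T$, so $\chi(u_j)\ge1-\tau$. By (9),

$$\sum_{j\in J}\eta_j^2\le\frac{(\sqrt\lambda+\sqrt n\,\tau)^2}{81T^2}\le\frac\lambda{T^2}\le\frac MT.$$

This is property 3 for $m=1$. Since $M\le2\lambda$, Lemma 2 gives an error of at least $c\,\omega(\lambda)/(\lambda T^2)$. Choose $\lambda$ with $\omega(\lambda)/\lambda\ge\Omega/2$. ∎

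**Proof of Theorem 2.** Write $\rho=\rho_m$ and take $\lambda=2T/\rho$. Then $J_\lambda=\{j:d_j\le\rho/2\}$ and $M=\lceil2/\rho\rceil\le3/\rho$. If $K=|J_\lambda|\ge1$, then $d_{(K)}<\rho$, so the definition of $\rho$ forces $K^{-1/m}\ge\rho$. Thus $|J_\lambda|\le M^m$.

Take $\Delta=\eta\,w(z)dz\otimes\delta_0$, with $\eta=1$ for $m\ge2$ and $\eta=T^{-1/2}$ for $m=1$. All conditions of Lemma 2 hold with $\eta_0=\eta_j=\eta$. This gives both lower bounds.

For the upper bound, the point mass at zero suffices when $\rho=1$. Otherwise, couple each of the $K$ nearest outcomes $Y_j$ with $Z^{(j)}$, at cost at most $\sqrt m\,d_{(K)}$. The $Z^{(j)}$ are independent draws from $P$. For any law on $[-1,1]^m$, the expected $W_1$ error of the empirical law of $K$ draws is at most $C_mK^{-1/m}$ if $m\ge3$, and at most $CK^{-1/2}\log(1+K)$ if $m=2$ (Fournier & Guillin, 2015, Theorem 1). The triangle inequality completes the proof. ∎

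**Proof of Proposition 1.** Under $\pi=\delta_{(0,v)}$, the error is $\sum_jq_j|v_j|$. Averaging over the vector in Assumption 1 gives the first bound. For the second, take $v=0$ and $Z$ uniform on $\{\pm1\}$. The error is $|\sum_jq_jZ^{(j)}|$. Its second moment is $\|q\|_2^2$ and its fourth moment is at most $3\|q\|_2^4$. By Hölder's inequality, its mean is at least $\|q\|_2/\sqrt3$. ∎

## C PROOFS FOR THE EXAMPLES

**Proof of Corollary 1.** Put $e_q(b)=1-\sum_jq_je^{i\lambda b\cdot u_j}$, and let $\mathsf b\sim\mathcal N(0,I_p)$. Expanding the square shows that

$$\sigma^2(\lambda)=\min_q\{\mathbb E|e_q(\mathsf b)|^2+\lambda\|q\|_2^2\},$$

with minimizer $q^*=(\mathbf K+\lambda I)^{-1}\mathbf k$. For $q_j=\mathbf k_jq_j^*$, we have $e_q(b)=\mathbb E\,e_{q^*}(b+\mathsf b)$. If $\|b\|_2\le1$, the density of $\mathcal N(b,I)$ relative to $\mathcal N(0,I)$ has $L^2$ norm at most $\sqrt e$. Cauchy–Schwarz gives

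$$b_\lambda(q)+\sqrt\lambda\|q\|_2\le\sqrt{e+1}\,\sigma(\lambda)\le2\sigma(\lambda).$$

Hence $\Omega\le2S$. Also $\|q\|_2\le\sigma(\lambda)\le1$. These are the only properties of the weights used in Appendix A, which proves the claim about the estimator.

Conversely, choose $A=C\sqrt{p+\log(2n)}\ge1$ so that $\Pr(\|\mathsf b\|_2>A)\le(2n)^{-4}$. Let $q$ minimize (3) at $A\lambda$. Then $|e_q|\le b_{A\lambda}(q)$ on the ball of radius $A$, and $|e_q|\le1+\sqrt n$ everywhere. Therefore

$$\sigma(\lambda)\le\omega(A\lambda)+(1+\sqrt n)(2n)^{-2}\le2\omega(A\lambda)\le2A\lambda\Omega.\qquad∎$$

**Proof of Corollary 2.** Constants here may depend on $p,\beta,\gamma,m$ and the density bounds. We have $d_j\asymp\|X_j-x\|$ and $\kappa\le2p$, so $T\asymp\log n$.

*The design event.* Consider the dyadic radii $r\le1$ with $nr^D\ge\log^2n$. Let $\mathbf m$ be the vector of monomials of degree at most $\ell$, and put

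$$\Gamma_r=\frac1{nr^D}\sum_{\|X_j-x\|\le r}\mathbf m\Big(\frac{X_j-x}r\Big)\mathbf m\Big(\frac{X_j-x}r\Big)^\top.$$

The density bounds give $cI\preceq\mathbb E\Gamma_r\preceq CI$. Apply Bernstein's concentration inequality to each entry and take a union bound over the radii. With probability tending to one, the same bounds hold for every $\Gamma_r$, with different constants. In particular, each ball contains $\asymp nr^D$ donors. We work on this event.

These counts give $\rho_m\asymp n^{-1/(D+m)}$. Theorem 2 proves the last row of the table and the scalar lower bound $n^{-1/(D+1)}$.

*Scalar upper bound.* The local polynomial weights

$$q_j=(nr^D)^{-1}\,\mathbf m(0)^\top\Gamma_r^{-1}\mathbf m((X_j-x)/r)\,\mathbf 1\{\|X_j-x\|\le r\}$$

reproduce polynomials of degree $\ell$ at $x$. They satisfy $\|q\|_1\le C$ and $\|q\|_2\le C(nr^D)^{-1/2}$. For $f\in\mathcal F_\beta$ and $\lambda\ge1$, the chain rule bounds the order-$\beta$ Hölder seminorm of $e^{i\lambda f}$ by $C\lambda^\beta$. Taylor's theorem gives

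$$\omega(\lambda)\le C(\lambda r)^\beta+C\sqrt{\lambda/(nr^D)}.$$

For $1\le\lambda\le n^{1/(D+1)}$, choose a dyadic $r\asymp\lambda^{-1}(\lambda^{D+1}/n)^{1/(2\beta+D)}$ with $r\le1$. Then $nr^D$ exceeds a fixed positive power of $n$, so the radius is admissible, and

$$\omega(\lambda)/\lambda\le C\lambda^{-1}(\lambda^{D+1}/n)^{\beta/(2\beta+D)}.$$

The right side is a power of $\lambda$, so it is largest at an endpoint. The endpoint values are the two terms in the second row. For larger $\lambda$, use $\omega\le1$. Theorem 1 gives the upper bound.

*Remaining scalar lower bound.* Take $r\asymp n^{-1/(2\beta+D)}$. Choose a bump $f\in\mathcal F_\beta$ supported in the ball of radius $r$, with $f(x)=\|f\|_\infty=cr^\beta$. Subtracting the balance conditions for $f$ and for the zero function gives, for every $q$,

$$|e^{if(x)}-1|\le2b_1(q)+\|q\|_2\Big(\sum_jf(X_j)^2\Big)^{1/2}\le2b_1(q)+C\|q\|_2.$$

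Thus $\Omega\ge\omega(1)\ge cr^\beta$, and Theorem 1 applies.

*Neighborhood averages.* Take $r\asymp n^{-1/(D+2)}$. If a probability vector puts at least half its mass outside the ball of radius $r$, then $\sum_jq_jd_j\ge cr$. Otherwise $\|q\|_2\ge c(nr^D)^{-1/2}\ge cr$. Proposition 1 gives the lower bound in the first row. Uniform weights on the ball attain it: couple $Y_j$ with $Z^{(j)}$, and use that $K$ independent draws on $[-1,1]$ have expected empirical $W_1$ error at most $K^{-1/2}$. ∎

## D LIMITATIONS

**Scope of the guarantees.** The bounds match up to powers of $\kappa\log(2n)$, and we do not claim that these powers are sharp. The upper bounds take the response class and its representation as given. They can be averaged over queries. The lower bounds do not transfer to integrated error, because the least favorable model depends on the query.

**Computation and flow fitting.** Problem (3) is convex in the weights, but its supremum over a general class may be expensive to evaluate. Section 5.1 and Appendix C give explicit weights for the two examples. Fitting a neural flow to $\widehat P$ adds approximation and integration errors, which we do not analyze.
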